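# How Narrow Can an Expert Be? Sharp Approximation Rates for Mixtures of Narrow (P)ReLU MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilayer perceptron (MLP) whose width $W$ is below the input dimension $n$ is not a universal approximator at any depth, but a mixture of such MLPs is. We ask how many experts this takes. For Hölder targets of smoothness $s\le 2$ on $[0,1]^n$ and $L^p$ error $\varepsilon$, the answer has order $\varepsilon^{-\gamma}$ with $\gamma=\min\{(n-W)/\min(s,1),\,n/s\}$, up to logarithms in one boundary case. Nearest-prototype routing attains this rate, and no router with convex cells improves it. In particular, on $C^2$ targets, experts of width below $n/2$ are no better than affine functions. For $s\le3$ we find the sharp trade-off between the number of experts, their depth and the size of their input bottleneck. For every $s$ we determine the exponent up to an absolute additive constant. Finally, we give a cubic polynomial on which nearest-prototype routing needs polynomially more experts than a routing tree of height two.

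## 1 Introduction

A mixture of experts (MoE) sends each input to one of many small networks, so only that network has to be held in memory. Kratsios, Sáez de Ocáriz Borde, Furuya and Law (2024) quantified this for the MoMLP, a mixture of (P)ReLU MLPs routed by the nearest prototype. For an $s$-Hölder target with $s\le1$, their experts have depth $O(\varepsilon^{-r})$ and are accurate on balls of radius about $\varepsilon^{1/s-2r/n}$. Depth can therefore be exchanged for more experts.

Width takes no part in this exchange: each of their experts has at least $16n$ neurons per layer. For a single network, a restriction of this kind is unavoidable. A first layer with $W<n$ neurons ignores $n-W$ directions of the input. In a mixture, however, different experts can ignore different directions, and the router can make each cell thin in the directions that its expert ignores. This suggests the question:

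> *How many experts are needed when every expert is narrower than its input?*

**Summary of Contributions.** Table 1 gives the answer for experts of unrestricted depth (Theorem 4.1). The lower bounds hold for every router with convex cells and for every activation function.

*Table 1: The number of experts of width $W$ needed for error $\varepsilon$. Here $q=n-W$. At $(s,W)=(2,n/2)$ and $(3,2n/3)$ the lower bound loses a power of $\log(1/\varepsilon)$.*

| Smoothness | Exponent $\gamma$ | Lower bound | Upper bound |
|---|---|---|---|
| $0<s\le1$ | $q/s$ | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma}$ |
| $1<s\le2$ | $\min\{q,\ n/s\}$ | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma}$ |
| $2<s\le3$ | $\min\{q,\ \frac q2+\frac W{2(s-1)}\}$ | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma-1/4}$ |
| $s>3$ | $\min\{q,\ \frac q2+\frac W4\}$ | $\varepsilon^{-\max\{\gamma-13,\,q/2\}}$ | $\varepsilon^{-\gamma-1/4}$ |

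Theorem 4.2 adds a depth budget. It shows that narrowness lowers the rate at which depth can be exchanged for experts, possibly to zero. Theorem 4.3 shows that the choice between a single nearest-prototype query and a routing tree can change the approximation rate.

## 2 Related Work

**Narrow Networks.** The least width at which one MLP is universal has been studied by Hanin and Sellke (2017), Johnson (2019), Cai (2023) and, recently, Chu and Weinkove (2026), among others. That literature locates a threshold. We measure the cost of working below it.

**Approximation by MoEs.** Approximation rates for MoEs go back to Zeevi, Meir and Maiorov (1998). Kratsios et al. (2024) treat wide MLP experts, and Wang and E (2025) treat targets with low-dimensional or compositional structure. The closest lower bounds are due to Boix-Adsera and Rigollet (2025) and Boix-Adsera (2025). They exploit the low rank of the active experts on each routing region to obtain separations for vector-valued maps in high dimension. Our starting point is the same rank constraint. To our knowledge, the dependence of the approximation rate on a width below $n$ has not been determined before.

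**Optimal Rates for Deep Networks.** One sufficiently wide ReLU network of depth $J$ achieves the optimal error $J^{-2s/n}$ (Yarotsky, 2018; Siegel, 2023). We use Siegel's theorem inside each expert. Our depth lower bound is a local form of the dimension-counting method of Maiorov and Ratsaby (1999) and Yarotsky (2017).

**Anisotropic Partitions.** Davydov (2012) found the saturation orders of piecewise constant and piecewise linear approximation on convex partitions. Cutting small cubes along the eigenvectors of the Hessian, as we do for $s>2$, appears in Davydov and Rabarison (2014). Our pieces belong to an infinite-dimensional nonlinear class, so the lower bounds need other tools. The commutator estimate behind Theorem 4.3 is a simple case of an idea of Hörmander (1967).

**Paper Overview.** Section 3 defines the models and Section 4 states the results. Section 5 reduces them to estimates on a single cell. All proofs are in Appendix A.

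## 3 Preliminaries

### 3.1 Notation

Throughout, $\Omega=[0,1]^n$, $1\le W<n$ and $q=n-W$. We write $|C|$ for Lebesgue measure and $\Delta_uf(x)=f(x+u)-f(x)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n,W,s$. The error $\varepsilon>0$ is always below a threshold depending on the same parameters.

Write $s=k+\alpha$ with $k=\lceil s\rceil-1$. The norm $\|f\|_s$ of $f:\mathbb R^n\to\mathbb R$ is the maximum of the sup norms of its partial derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. Its unit ball is $\mathcal H^s$. Errors are measured only on $\Omega$, so polynomial targets are understood to be smoothly cut off away from $\Omega$.

### 3.2 Background

A PReLU neuron applies $t\mapsto\max\{t,0\}+\beta\min\{t,0\}$ with its own slope $\beta\in\mathbb R$. This includes ReLU, leaky ReLU, the identity and the absolute value. Depth and width refer to hidden layers only. We use the following results.

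- **(F1)** Let $K\subset\mathbb R^W$ be compact. Networks of width $W$ with leaky ReLU and absolute value activations are dense in $L^p(K)$ for $1\le p<\infty$ (Cai, 2023). ReLU networks of width $W+1$ are dense in $C(K)$ (Hanin and Sellke, 2017).
- **(F2)** A function of $s$-Hölder norm at most one on $[0,1]^W$ is uniformly approximated to error $O(J^{-2s/W})$ by a ReLU network of width $25W+31$ and depth $J$ (Siegel, 2023).
- **(F3)** The function $t^2$ is uniformly approximated on $[0,1]$ to error $O(4^{-J})$ by a ReLU network of width $3$ and depth $J$ (the sawtooth construction of Yarotsky, 2017).
- **(F4)** A ReLU architecture with $P$ parameters has pseudo-dimension $O(P^2)$ (Goldberg and Jerrum, 1995). On any $N\ge d$ points, a $[-B,B]$-valued class of pseudo-dimension at most $d$ has a sup-norm $\eta$-cover of size at most $(2eBN/(\eta d))^d$, for $0<\eta\le B$ (Anthony and Bartlett, 1999, Theorem 12.2).

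### 3.3 Definition: Mixtures of Narrow Experts

**Definition 3.1 (Narrow Experts).** A *$W$-index function* has the form
$$\hat f(x)=g(Ax)+\langle w,x\rangle,\qquad A\in\mathbb R^{W\times n},\quad w\in\mathbb R^n,$$
with $g$ Borel. We denote the class of all of them by $\mathcal E_{\infty,W}$. It contains the following classes.

- $\mathcal{NN}_W$ consists of the PReLU MLPs of width at most $W$ and any depth.
- $\mathcal{NN}^+_W$ is defined likewise, but layers after the first may have $W+1$ neurons.
- $\mathcal E_{J,W}$ consists of the $W$-index functions for which $g$ is a PReLU MLP of depth at most $J$ and width at most $60W$.

An expert in $\mathcal E_{J,W}$ has an input bottleneck, a linear skip connection and $O(nW+JW^2)$ parameters, with an absolute implied constant.

**Definition 3.2 (Mixtures).** A *convex mixture* is a function $\sum_{i=1}^L\hat f_iI_{C_i}$, where the convex sets $C_i$ partition $\Omega$. It is *flat*, or a *MoMLP*, if $C_i$ is the set of points whose nearest prototype among $p_1,\dots,p_L\in\mathbb R^n$ is $p_i$, with ties going to the lowest index. It is *two-level* if its cells arise by subdividing each cell of a flat partition with a further nearest-prototype rule.

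Top-1 linear gates and decision trees with linear splits also produce convex mixtures. Some restriction on the router is necessary, since one that knows $f(x)$ needs only $O(1/\varepsilon)$ constant experts.

Let $L_p(\mathcal E,\varepsilon)$ be the least $L$ such that every $f\in\mathcal H^s$ is within $\varepsilon$, in $L^p(\Omega)$, of a convex mixture of at most $L$ experts from $\mathcal E$.

## 4 Main Results

We call the pairs $(s,W)=(2,n/2)$ and $(3,2n/3)$ *exceptional*. For these two pairs only, the lower bounds in Theorems 4.1 and 4.2 are to be divided by $\log^{2q}(1/\varepsilon)$.

**Theorem 4.1 (Trade-Off: No. Experts vs. Expert Width).** *Let $\gamma$ be as in Table 1. Let $L=L_p(\mathcal{NN}_W,\varepsilon)$ with $1\le p<\infty$, or $L=L_\infty(\mathcal{NN}_W^+,\varepsilon)$.*

1. *If $0<s\le2$, then $L\asymp\varepsilon^{-\gamma}$. The upper bound is attained by MoMLPs whose prototypes do not depend on the target.*
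2. *If $2<s\le3$, then $\varepsilon^{-\gamma}\lesssim L\lesssim\varepsilon^{-\gamma-1/4}$.*
3. *If $s>3$, then $\varepsilon^{-\max\{\gamma-13,\,q/2\}}\lesssim L\lesssim\varepsilon^{-\gamma-1/4}$. The lower bound holds for one fixed cubic polynomial.*

*The upper bounds in 2 and 3 use at most two routing levels. All lower bounds hold in $L^1$ for arbitrary $W$-index experts.*

To include depth, set
$$\tau=\varepsilon^{1/s},\qquad a_{\max}=\min\{1,J^{2/W}\tau\},\qquad b(a)=\min\{\varepsilon^{1/\min(s,2)},\ \varepsilon a^{1-s}\},$$
$$\mathcal V(\varepsilon,J)=\max_{\tau\le a\le a_{\max}}a^Wb(a)^q.$$

**Theorem 4.2 (Trade-Off: No. Experts vs. Depth and Width).** *Let $0<s\le3$, $1\le p\le\infty$ and $J\in\mathbb N_+\cup\{\infty\}$. If $s>2$, assume $J\ge\log_2(1/\varepsilon)$. Then*
$$L_p(\mathcal E_{J,W},\varepsilon)\asymp 1/\mathcal V(\varepsilon,J),$$
*and two routing levels suffice. For $s\le2$ flat routing suffices, and the formula reads*
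$$L_p(\mathcal E_{J,W},\varepsilon)\asymp\frac{\varepsilon^{-n/s}}{\min\{J^2,\varepsilon^{-W/s}\}^{\kappa}},\qquad \kappa=\Big(1-\frac{(s-1)_+(n-W)}{W}\Big)_+ .$$

### 4.1 Discussion

**A Critical Width.** For $1<s\le3$, the two branches of $\gamma$ meet at $W=n(1-1/s)$. Above this width, each additional neuron saves a factor $1/\varepsilon$, and smooth targets need as many experts as Lipschitz ones. Below it, and for $s\le2$, affine experts are already optimal. For example, with $n=10$ and $s=2$, widths $1$ to $4$ all need $\varepsilon^{-5}$ experts, while width $8$ needs $\varepsilon^{-2}$.

**The Value of Depth.** For $s\le2$, depth $J$ saves a factor $J^{2\kappa}$ until the limit set by the width is reached. The full factor $J^2$ is available only for $s\le1$.

**Saturation.** One wide network approximates any polynomial to any accuracy. For narrow experts, a cubic polynomial is as hard as all of $\mathcal H^3$, up to an absolute constant in the exponent. If $n\to\infty$ with $W/n\to\theta$, the exponent divided by $n$ therefore tends to $\min\{1-\theta,\frac12-\frac\theta4\}$ for every $s\ge3$.

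### 4.2 Application: Routing Trees Can Change the Rate

For $s\le2$, flat routing has the optimal worst-case rate among all convex routers. On a smoother target it can lose a polynomial factor.

**Theorem 4.3 (Flat vs. Two-Level Routing).** *Let $n=3$ and*
$$f(x)=(1+x_1)^2+(1+x_2)^2+(1+x_1+x_3)^3.$$
*A two-level mixture of $O(\varepsilon^{-5/4})$ experts from $\mathcal{NN}_1$ approximates $f$ uniformly to error $\varepsilon$. Every MoMLP with experts from $\mathcal{NN}_1^+$ that does so has $\gtrsim\varepsilon^{-4/3}$ experts.*

## 5 Overview of Derivation

### 5.1 Technical Definitions

Let $C\subseteq\Omega$ be convex with $|C|>0$. Shrinking the ellipsoid of John (1948) gives a point $x_0$ and a centred ellipsoid $E$ with
$$x_0+6E\subseteq\overline C\subseteq x_0+KE,\qquad K=K(n),$$
whose semi-axes are $1\ge\ell_1\ge\dots\ge\ell_n$, in orthonormal directions $e_1,\dots,e_n$. Thus $|C|\asymp\ell_1\cdots\ell_n$.

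An expert $\hat f$ is *accurate on $C$* if $\int_C|f-\hat f|\le2\varepsilon|C|$. In that case, for $Z$ uniform on $x_0+E$,
$$\mathbb E\,|(f-\hat f)(Z+y)|\lesssim\varepsilon\qquad\text{for every }y\in5E.\tag{1}$$

Let $\hat f$ be a $W$-index function with matrix $A$. Then
$$\Delta_u\Delta_v\hat f=0\qquad\text{for all }u\in\mathbb R^n,\ v\in\ker A.\tag{2}$$
For $1\le l\le q$, counting dimensions gives an $l$-dimensional subspace
$$V_l\subseteq\ker A\cap\operatorname{span}(e_1,\dots,e_{W+l}).\tag{3}$$
Every vector of $V_l$ of length at most $\ell_{W+l}$ lies in $E$.

### 5.2 Explaining the Rates via Proof Sketch

Consider a cell of length $a$ in $W$ directions and length $b\le a$ in the $q$ ignored directions. Variation along the ignored directions costs $b^{\min(s,2)}$. Interaction between the two groups costs $a^{s-1}b$. Limited depth costs $a^sJ^{-2s/W}$. The quantity $\mathcal V$ is the largest volume compatible with all three costs, and the first lemma realizes it.

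**Lemma 5.1 (Thin Cells).** *Let $0<s\le3$, $0\le k<n$, $\tau\le a\le1$ and $f\in\mathcal H^s$. There is a partition of $\Omega$ into $O(a^{-k}b(a)^{k-n})$ cells with the following property. Each cell has a point $x_0$, a $k$-dimensional subspace $U$ and a vector $w$ such that every $x$ in the cell satisfies*
$$x=x_0+u+v,\qquad |f(x)-f(x_0+u)-\langle w,v\rangle|\lesssim\varepsilon,$$
*where $v\perp U$ and $u$ lies in a fixed centred cube of side $a$ in $U$. The partition is flat and independent of $f$ if $s\le2$, and two-level otherwise. If $s\le1$, then $w=0$.*

For the converse, one target must impose all three costs on every convex cell, whatever its position, orientation and shape. A lacunary series of Weierstrass type forces the interaction.

**Lemma 5.2 (Interaction in Every Pair of Directions).** *Let $0<s\le3$, let $a_*>0$, and let $\lambda$ be a sufficiently large constant. Put $\omega\equiv1$ if $s\notin\mathbb N$, and $\omega(t)=(1+|\log_\lambda(t/a_*)|)^{-2}$ otherwise. There is a function $R$ with $\|R\|_s\lesssim1$ and the following property. Suppose $0<\|v\|\le\|u\|\le1$, with $u=v$ if $s\le1$. Then there are $u'\in[0,1]u$ and $v'\in[0,1]v$ such that $T=\Delta_{u'}^3\Delta_{v'}$ satisfies*
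$$|TR(x)|+|TR(x+u')|\gtrsim\omega(\|u\|)\,\|u\|^{s-1}\|v\|\qquad\text{for all }x.$$
*The constants do not depend on $a_*$.*

A random periodic function forces the cost of depth. Periodicity avoids a logarithmic loss from the many possible positions of a cell.

**Lemma 5.3 (A Target That Is Hard on Every Grid).** *Let $D=3\sqrt n$ and $J<\infty$. There are a power of two $N\asymp J^2$ and a function $G$ with $\|G\|_3\lesssim1$ and the following property. For any orthonormal $e_1,\dots,e_W$ and any integer factorization $N=N_1\cdots N_W$, the grid $S=\{4D\sum_ij_ie_i:j_i=0,\dots,N_i-1\}$ satisfies*
$$\frac1N\sum_{y\in S}\big|\Delta^3_{De_1}(G-\hat f)(x+y)\big|\ge\frac1{400}\qquad\text{for all }x\in\mathbb R^n,\ \hat f\in\mathcal E_{J,W}.$$

Rotating a cell can cancel all quadratic interactions. There are too many cubic interactions to cancel, which explains the saturation at $s=3$. Call a triple of positive integers $(i,j,l)$ *rigid* if $i\le j$, $j+l\le n$ and
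$$l\Big(ij-\binom i2\Big)>j(n-j)+i(j-i)+l(n-j-l).\tag{4}$$

**Lemma 5.4 (Cubic Interactions Cannot Be Rotated Away).** *There are a symmetric trilinear form $\Gamma$ and $0<c\le\frac12$ such that*
$$\big\|\langle\cdot,\cdot\rangle|_{U\times V}\big\|+\big\|\Gamma|_{U'\times U\times V}\big\|\ge2c$$
*for all subspaces $U'\subseteq U$ and $V$ for which $(\dim U',\dim U,\dim V)$ is rigid. The norms are operator norms.*

These lemmas give the technical version of our lower bounds.

**Theorem 5.5 (Accurate Cells Are Small).**

(a) *Let $0<s\le3$ and $J\in\mathbb N_+\cup\{\infty\}$. For each $\varepsilon$ there is a target with $\|f\|_s\lesssim1$ such that every convex $C$ on which some $\hat f\in\mathcal E_{J,W}$ is accurate has $|C|\lesssim\mathcal V(\varepsilon,J)$. For exceptional pairs, the bound is multiplied by $\log^{2q}(1/\varepsilon)$.*

(b) *There is a cubic polynomial $f$ such that every convex $C$ on which some $W$-index function is accurate has $|C|\lesssim\varepsilon^{\max\{\gamma-13,\,q/2\}}$, where $\gamma=\min\{q,\frac q2+\frac W4\}$.*

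## 6 Conclusion

Routing restores universality to MLPs that are narrower than their input, at a cost polynomial in $1/\varepsilon$. This cost is governed by the largest convex cell on which one expert can be accurate. Estimating its volume yields a critical width, the exchange rate between depth and experts, and a saturation of the rate at three derivatives.

## Limitations and Future Work

For $s>2$, the exponent for MLPs without a skip connection is determined only up to the additive constants in Table 1. We do not know whether the two logarithmic losses are necessary, or whether flat routing attains Theorem 4.2 for $s>2$. Theorem 4.3 concerns one target and does not settle the latter question. We consider scalar outputs and place no bound on the weights.

## A Appendix: Proofs

### A.1 Proofs of the Lemmas

**Proof of Lemma 5.1.** Write $b=b(a)$ and note that $b\le\tau\le a$.

For $s\le2$, divide the first $k$ coordinate intervals into $\lceil1/a\rceil$ equal parts and the others into $\lceil1/b\rceil$ equal parts. The resulting boxes are the Voronoi cells of their centres $x_0$. Let $U$ be spanned by the first $k$ coordinate directions. If $s\le1$, the error with $w=0$ is $O(b^s)$. If $1<s\le2$, the error with $w=\nabla f(x_0)$ is $O(a^{s-1}b)$, because $\nabla f$ varies by $O(a^{s-1})$ on the box. Both errors are $O(\varepsilon)$.

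For $2<s\le3$, first divide $\Omega$ into $\lceil1/a\rceil^n$ equal cubes. Let $H$ be the Hessian of $f$ at the centre of one cube. In an orthonormal eigenbasis of $H$, take the lattice with spacing $a$ along $k$ eigenvectors, which span $U$, and spacing $b$ along the rest. The second-level prototypes are the $O((a/b)^{n-k})$ lattice points $x_0$ whose Voronoi boxes meet the cube.

For $\|y\|\lesssim a$ we have $\nabla f(x_0+y)=\nabla f(x_0)+Hy+O(a^{s-1})$. Integrating in the direction $v$ gives
$$f(x_0+u+v)-f(x_0+u)=\langle\nabla f(x_0),v\rangle+\langle Hu,v\rangle+O(b^2+a^{s-1}b).$$
Here $\langle Hu,v\rangle=0$ because $HU\subseteq U$, and the remainder is $O(\varepsilon)$. ∎

**Proof of Lemma 5.2.** Choose $2n-1$ unit vectors of which any $n$ are linearly independent, and repeat them periodically as $\xi_0,\xi_1,\dots$. A nonzero vector is orthogonal to at most $n-1$ of them. By compactness there is $c_0\in(0,1]$ such that, for all $u,v$, one of them satisfies
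$$|\langle\xi,u\rangle|\ge c_0\|u\|,\qquad|\langle\xi,v\rangle|\ge c_0\|v\|.\tag{5}$$
Put $\omega_k=\omega(\lambda^{-k})$, so that $\omega_{k\pm1}\le4\omega_k$, and define
$$R(x)=\sum_{k\ge0}\omega_k\lambda^{-sk}\cos(\lambda^k\langle\xi_k,x\rangle).$$
For integer $s$, the bound $\|R\|_s\lesssim1$ follows from $\sum_k\omega_k\lesssim1$. For other $s$, differentiate $\lfloor s\rfloor$ times and split the sum for an increment at $\lambda^k\|x-y\|=1$. Both parts are geometric series and give the required Hölder bound.

Given $u,v$, take the least $k$ for which $\xi_k$ satisfies (5) and $c_0\lambda^k\|u\|\ge\pi/2$. Then $\lambda^k\|u\|\asymp1$ and $\omega_k\asymp\omega(\|u\|)$. Choose $u'\in[0,1]u$ with $\lambda^k|\langle\xi_k,u'\rangle|=\pi/2$, and let $v'=v/(\lambda^k\|u\|)$. With $\rho=\|v\|/\|u\|\le1$, we have
$$\lambda^k\|u'\|\le\frac{\pi}{2c_0},\qquad\lambda^k\|v'\|=\rho.$$

The operator $T$ shifts the phase of $\cos\langle\zeta,x\rangle$ and multiplies its amplitude by
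$$|2\sin(\langle\zeta,u'\rangle/2)|^3\,|2\sin(\langle\zeta,v'\rangle/2)|.$$
In units of $\omega_k\lambda^{-sk}\rho$, the amplitudes of the terms of $TR$ are therefore:

- at least $c_0$ for term $k$;
- at most $(\pi/(2c_0))^3(4\lambda^{s-4})^i$ for term $k-i$;
- at most $8(4\lambda^{1-s})^i$ for term $k+i$, if $s>1$;
- at most $16(4\lambda^{-s})^i$ for term $k+i$, if $s\le1$, since then $\rho=1$.

For large $\lambda$, the amplitudes of all terms other than the $k$th sum to at most $c_0/4$. Translation by $u'$ shifts the phase of term $k$ by $\pm\pi/2$, and $|\cos|+|\sin|\ge1$. Hence
$$|TR(x)|+|TR(x+u')|\ge\tfrac12c_0\,\omega_k\lambda^{-sk}\rho\asymp\omega(\|u\|)\|u\|^{s-1}\|v\|.\qquad∎$$

**Proof of Lemma 5.3.** *Step 1: A random target.* Fix a smooth $\psi:\mathbb R^n\to[0,1]$ supported in $(-1,1)^n$ and equal to $1$ on $[-\frac12,\frac12]^n$. With $N$ to be chosen, let $\Pi=\lceil4DN\rceil+3$ and
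$$G(x)=\sum_{z\in\mathbb Z^n}\zeta_{z\bmod\Pi}\,\psi(x-z),$$
where the $\Pi^n$ coefficients are independent and uniform on $[-1,1]$. Every realization has $|G|\le2^n$ and $\|G\|_3\lesssim1$.

Fix a factorization, a frame $(e_i)$ and a point $x$. The $4N$ points $x+y+tDe_1$, with $y\in S$ and $t\in\{0,1,2,3\}$, have mutual distances between $D$ and $4DN$. They are therefore $3$-separated in the sup norm modulo $\Pi$. The values of $G$ at these points depend on disjoint sets of coefficients, and each value contains a coefficient with weight one. Consequently the $N$ variables
$$Y_j=\Delta^3_{De_1}G\Big(x+4D\sum_ij_ie_i\Big)$$
are independent, have densities at most $\frac12$, and are bounded by $B=2^{n+3}$.

*Step 2: Covering the experts.* The map $j\mapsto\Delta^3_{De_1}\hat f(x+4D\sum_ij_ie_i)$ is a linear combination of four PReLU networks. Each PReLU is a combination of two ReLUs. So this map belongs to a fixed ReLU architecture with $O(J)$ parameters, whatever $\hat f$, $x$ and the frame may be.

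Clip its values to $[-B,B]$, which increases neither the pseudo-dimension nor the distance to $Y_j$. Let $\eta=1/192$, and let $N$ be a power of two comparable to a sufficiently large multiple of $J^2$. By (F4), for each factorization the clipped value vectors have a sup-norm $\eta$-cover of size at most $2^N$.

*Step 3: A union bound.* Take a net of mesh $c/N$ in the set of pairs consisting of $x\in[0,\Pi]^n$ and a frame. For small $c$, moving to a nearest net point changes each $Y_j$ by at most $\eta$. The numbers of net points and of factorizations are polynomial in $N$.

For one factorization, one net point and one covering vector $z$, the probability that $|Y_j-z_j|\le3\eta$ for at least $N/2$ indices is at most $2^N(3\eta)^{N/2}=4^{-N}$. The union of these events has probability at most $\operatorname{poly}(N)\,2^{-N}$, which is below one when the multiple in Step 2 is large enough.

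Fix a realization outside this union. For every grid, every $x$ and every expert, more than half of the terms in the claimed average exceed $\eta$. The average is thus at least $\eta/2>1/400$. ∎

**Proof of Lemma 5.4.** Fix a rigid triple. The configurations $U'\subseteq U$, $V\perp U$ form a manifold whose dimension is the right side of (4). For each configuration, an adapted basis shows that $\Gamma|_{U'\times U\times V}=0$ consists of $l(ij-\binom i2)$ independent linear conditions on $\Gamma$. By (4), the forms that vanish on some such configuration are the smooth image of a manifold of dimension smaller than that of the space of forms. They have measure zero.

Choose $\Gamma$ outside these finitely many null sets. The sum in the lemma is then positive for every configuration, orthogonal or not. It is continuous on a compact set of configurations, so it has a positive minimum. ∎

### A.2 Proof of Theorem 5.5

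**Part (a).** Let $b_0=\varepsilon^{1/\min(s,2)}$ and $\Phi(a)=a^Wb(a)^q$. For $s>1$, put $a_0=(\varepsilon/b_0)^{1/(s-1)}\ge\tau$. Then
$$\Phi(a)=b_0^q\,a^W\quad(a\le a_0),\qquad\Phi(a)=\varepsilon^qa^{W-(s-1)q}\quad(a\ge a_0).\tag{6}$$
For $s>1$, let $a_*$ be the least maximizer of $\Phi$ on $(0,a_{\max}]$, so that $a_*\ge\tau$ and $\Phi(a_*)=\mathcal V$. For $s\le1$, let $a_*=\tau$.

Take $R$ from Lemma 5.2. If $s\ge2$, scale it by a constant so that $|\Delta_v^2R|\le\|v\|^2$ for all $v$. Define
$$f_0(x)=\|x\|^2+R(x),\qquad f(x)=f_0(x)+M\varepsilon\,G(x/\tau),$$
where $G$ comes from Lemma 5.3 and the constant $M$ is chosen in Step 1. If $J=\infty$, take $G=0$. Since $\varepsilon=\tau^s$, we have $\|f\|_s\lesssim1$.

Suppose $\hat f$ is accurate on $C$. In the notation of Section 5.1, put
$$a=(\ell_1\cdots\ell_W)^{1/W},\qquad b=\ell_{W+1}.$$
Then $b\le a\le\ell_1\le1$ and $|C|\lesssim a^Wb^q$.

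*Step 1: $a\lesssim a_{\max}$.* We may assume $J<\infty$. Suppose that $a\ge8D\sqrt n\,N^{1/W}\tau$.

The largest power of two $N_i$ with $4D\tau(N_i-1)\le\ell_i/\sqrt n$ is at least $\ell_i/(8D\sqrt n\,\tau)$. The product of these numbers over $i\le W$ is at least $N$, and we decrease them until it equals $N$. The corresponding grid satisfies $\tau S\subseteq E$, and also $u=\tau De_1\in E$.

We have $|\Delta_u^3f_0|\le K_1\varepsilon$ for a constant $K_1$, because $s\le3$. The function $\hat f(\tau\,\cdot)/(M\varepsilon)$ belongs to $\mathcal E_{J,W}$, so Lemma 5.3 gives
$$\frac1N\sum_{y\in S}|\Delta_u^3(f-\hat f)(Z+\tau y)|\ge\Big(\frac M{400}-K_1\Big)\varepsilon.$$
By (1), the expectation of the left side is at most $K_2\varepsilon$. Neither $K_1$ nor $K_2$ depends on $M$, so $M>400(K_1+K_2)$ gives a contradiction. Thus $a\lesssim J^{2/W}\tau$, as required.

From now on $M$ is fixed. Since $|f-f_0|\lesssim\varepsilon$, estimate (1) also holds with $f_0$ in place of $f$.

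*Step 2: $b\lesssim b_0$.* By (3) there is $v\in E\cap\ker A$ with $\|v\|=b$.

If $s\ge2$, then $\Delta_v^2f_0\ge b^2$, while $\Delta_v^2\hat f=0$ by (2). So (1) gives $b^2\lesssim\varepsilon$.

If $s<2$, apply Lemma 5.2 with $u=v$. The operator $T$ annihilates both $\hat f$ and $\|x\|^2$, and all shifts involved lie in $5E$. So (1) gives $\omega(b)b^s\lesssim\varepsilon$. This is the claim unless $s=1$. For $s=1$ it reads $b/\tau\lesssim(1+|\log(b/\tau)|)^2$, which again implies $b\lesssim\tau$.

For $s\le1$ the proof is complete, since $|C|\lesssim a_{\max}^W\tau^q=\mathcal V$.

*Step 3: The interaction, for $s>1$.* Apply Lemma 5.2 in the same way to $u=ae_1$ and $v$. It gives $\omega(a)a^{s-1}b\lesssim\varepsilon$. Together with Step 2, this yields
$$|C|\lesssim\Phi(a)\,\omega(a)^{-q}.$$
By (6) and Step 1, $\Phi(a)\lesssim\mathcal V$. This settles non-integer $s$.

Let $s\in\{2,3\}$. If $W\ne(s-1)q$, both exponents in (6) are nonzero integers. Hence $\Phi(a)\lesssim\mathcal V\min\{a/a_*,a_*/a\}$ for $a\lesssim a_{\max}$, and this decay absorbs $\omega(a)^{-q}$. In the exceptional case $W=(s-1)q$, the same argument applies for $a\le a_*$. For $a_*\le a\le1$ we use $\omega(a)^{-q}\lesssim\log^{2q}(1/\varepsilon)$. ∎

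**Part (b).** Take $\Gamma$ and $c$ from Lemma 5.4. Choose $\eta>0$ with $\eta\|\Gamma(x,\cdot,\cdot)\|\le c$ on $\Omega$, and let
$$f(x)=\tfrac12\|x\|^2+\tfrac\eta6\Gamma(x,x,x).$$
Suppose $\hat f$ is accurate on $C$, and put $Q=\langle\cdot,\cdot\rangle+\eta\Gamma(x_0,\cdot,\cdot)$. We have
$$\Delta_{u'}\Delta_u\Delta_vf=\eta\Gamma(u',u,v),\qquad\mathbb E\,\Delta_u\Delta_vf(Z)=Q(u,v)+\tfrac\eta2\Gamma(u+v,u,v).$$
By (1) and (2), it follows that
$$|\Gamma(u',u,v)|+|Q(u,v)|\lesssim\varepsilon\qquad(u,u'\in E,\ v\in E\cap\ker A).\tag{7}$$
Since $Q(v,v)\ge\frac12\|v\|^2$, (3) gives $\ell_{W+1}\lesssim\sqrt\varepsilon$.

Let $(i,j,l)$ be rigid with $l\le q$. Let $U'$ and $U$ be spanned by the first $i$ and the first $j$ axes of $E$. Lemma 5.4 and the choice of $\eta$ give
$$\|Q|_{U\times V_l}\|+\|\Gamma|_{U'\times U\times V_l}\|\ge c.$$
By (7), the two terms are $O(\varepsilon/(\ell_j\ell_{W+l}))$ and $O(\varepsilon/(\ell_i\ell_j\ell_{W+l}))$. As $\ell_i\le1$, we obtain
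$$\ell_i\ell_j\ell_{W+l}\lesssim\varepsilon.\tag{8}$$

It remains to find many rigid triples that involve different axes. Let $m=\min\{q,\lfloor W/2\rfloor\}$, and for $0\le t<m$ set
$$i=W-2m+1+t,\qquad j=W-t,\qquad l=q-t.$$
The $3m$ indices $i$, $j$, $W+l$ are distinct. Moreover $t<i<j$, $j-i<2l$ and $n-j-l=2t$. The left side of (4) is at least $ijl/2$, and its right side is
$$j(l+2t)+i(j-i)+2lt<5jl+2ij=ijl\Big(\frac5i+\frac2l\Big).$$
The triple is therefore rigid whenever $i\ge16$ and $l\ge11$. This excludes at most $25$ values of $t$, leaving $m'\ge\max\{m-25,0\}$ rigid triples.

Apply (8) to these triples. Bound the remaining semi-axes by $O(\sqrt\varepsilon)$ if their index exceeds $W$, and by $1$ otherwise. This gives $|C|\lesssim\varepsilon^{(q+m')/2}$. Finally, $(q+m)/2\ge\gamma-\frac14$, so $(q+m')/2\ge\max\{\gamma-13,q/2\}$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

Multiplying $\varepsilon$ by a constant changes $\mathcal V$ by a bounded factor. We may therefore ignore constant factors in the error and in the norm of the target. For $s\le1$ we have $\mathcal V=a_{\max}^W\tau^q$. Together with (6), this gives the explicit formula in Theorem 4.2 and shows that $\mathcal V(\varepsilon,\infty)=\varepsilon^\gamma$ for $s\le3$.

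**Lower bounds.** Suppose a convex mixture has $L^p$ error, and hence $L^1$ error, at most $\varepsilon$ on a target from Theorem 5.5. The cells on which the expert is not accurate have total volume at most $\frac12$. The other cells cover at least half of $\Omega$, and each obeys the volume bound of that theorem. Counting them proves all the lower bounds.

**Upper bound in Theorem 4.2.** Apply Lemma 5.1 with $k=W$ and a value of $a$ attaining $\mathcal V$. This already proves the case $J=\infty$. For finite $J$, we must approximate $F(u)=f(x_0+u)$ on a cube of side $a$.

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $\lceil s\rceil-1$. The function $a^{-s}(F-P)(a\,\cdot)$ has bounded $s$-Hölder norm on the centred unit cube. By (F2), $F-P$ is approximated to error $O(a^sJ^{-2s/W})=O(\varepsilon)$.

All affine terms go into the skip connection and the output bias. If $s>2$, the quadratic part of $P$ is a bounded linear combination of $W$ squares of linear forms. By (F3), $3W$ further neurons per layer approximate it to error $O(4^{-J})=O(\varepsilon^2)$. The total width is at most $28W+31\le60W$.

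**Upper bounds in Theorem 4.1.** A continuous function of at most $W$ linear forms can be written as $g(Ax)$, where $A$ has $W$ orthonormal rows. The image under $A$ of Lebesgue measure on $\Omega$ has bounded density. By (F1), such a function lies in the $L^p(\Omega)$ closure of $\mathcal{NN}_W$ for $p<\infty$, and in the uniform closure of $\mathcal{NN}^+_W$. We may therefore use such functions as experts. Apply Lemma 5.1 in three ways.

- With smoothness $\min(s,1)$, $k=W$ and $a=1$, it gives $O(\varepsilon^{-q/\min(s,1)})$ cells and $w=0$.
- For $1<s\le2$, with $k=0$ and $a=\tau$, it gives $O(\varepsilon^{-n/s})$ cells with affine experts.
- For $s>2$, use smoothness $\bar s=\min(s,3)$, $k=W-1$ and $a=\varepsilon^{1/(2(\bar s-1))}$, so that $b(a)=\sqrt\varepsilon$. The term $\langle w,v\rangle$ accounts for the $W$th linear form.

In the third case the exponent is
$$\frac{q+1}2+\frac{W-1}{2(\bar s-1)}\le\frac q2+\frac W{2(\bar s-1)}+\frac14.$$
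Taking the best applicable construction completes the proof. ∎

### A.4 Proof of Theorem 4.3

The Hessian $H(x)$ of $f$ is uniformly positive definite near $\Omega$. A direct computation gives the Newton direction
$$\nu(x)=H(x)^{-1}\nabla f(x)=\Big(1+x_1,\ 1+x_2,\ \frac{x_3-x_1-1}2\Big).$$
Efficient cells are needles parallel to $\nu$. In a flat partition, such needles force the gradient of the distance to the prototypes to be nearly parallel to $\nu$. This is restrictive because the planes $\nu^\perp$ are not integrable.

**Upper bound.** Let $a=\varepsilon^{1/4}$ and $b=\varepsilon^{1/2}$. Divide $\Omega$ into $\lceil1/a\rceil^3$ equal cubes. In each cube, let $e$ be the unit direction of $\nu$ at the centre. Use an orthogonal lattice of prototypes with spacing $a$ along $e$ and spacing $b$ across it. There are $O(a^{-1}b^{-2})=O(\varepsilon^{-5/4})$ cells in total.

At a prototype $x_0$ we have $\langle\nabla f(x_0),e\rangle\gtrsim1$. So each point of its cell is $x=x_0+te+v$, where $v\perp\nabla f(x_0)$, $|t|\lesssim a$, $\|v\|\lesssim b$, and $t$ is affine in $x$. The vector $H(x_0)e$ is within $O(a)$ of a multiple of $\nabla f(x_0)$. Therefore
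$$f(x)-f(x_0+te)=t\langle H(x_0)e,v\rangle+O(a^2b+b^2)=O(\varepsilon).$$
The function $t\mapsto f(x_0+te)$ is strictly increasing on the relevant interval. Its piecewise linear interpolants are compositions of increasing maps with one breakpoint, so they are PReLU networks of width one.

**Lower bound.** Suppose a MoMLP with $L$ experts has uniform error at most $\varepsilon$.

*Step 1: Cells are needles.* Let $C$ be any convex subset of a cell with $|C|>0$, and use the notation of Section 5.1. The expert is invariant under translation along some plane $V$. For $v\in V\cap E$, the polynomial
$$(z,t)\mapsto f(x_0+z+tv)-f(x_0+z)$$
has degree at most three and is bounded by $2\varepsilon$ on $E\times[-1,1]$. In coordinates where $E$ is the unit ball, its coefficients are $O(\varepsilon)$. Hence
$$|\langle\nabla f(x),v\rangle|+|\langle H(x)u,v\rangle|\lesssim\varepsilon\qquad(x\in C,\ u\in E,\ v\in V\cap E).$$
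Taking $u=v$ in the span of $e_1,e_2$ gives
$$\ell_2\lesssim\sqrt\varepsilon,\qquad|C|\lesssim\varepsilon\operatorname{diam}C.\tag{9}$$

Now take $u=\ell_1e_1$ and all $v\in V$ of length $\ell_3$. The bounded vectors $H\nu=\nabla f$ and $He_1$ both lie within $O(\varepsilon/(\ell_1\ell_3))$ of the line $V^\perp$. Since $H$ and $H^{-1}$ are bounded,
$$\|\nu(x)\times e_1\|\lesssim\frac\varepsilon{\ell_1\ell_3}\lesssim\frac{\varepsilon^{3/2}}{|C|}\qquad(x\in C).\tag{10}$$

*Step 2: The distance function.* Let $d(x)=\min_i\|x-p_i\|$ and $r=c/(L\varepsilon)$. Apply (9) to the cells, and then to their intersections with the balls of radius $2r$ about their prototypes. This gives $L\varepsilon\gtrsim1$ and $|\Omega\cap\{d\le2r\}|\lesssim Lr\varepsilon$. Fix the constant $c$ so that $r\le\frac18$ and the latter volume is at most $\frac1{32}$.

Put $\rho=\max\{d,r\}$ and $\Omega'=[\frac18,\frac78]^3$. For almost every $x\in\Omega'$ with $d(x)>r$, we have $\nabla\rho(x)=(x-p_i)/d(x)$, where $C_i$ is the cell of $x$. The segment of length $r$ from $x$ towards $p_i$ lies in $\overline{C_i}$. By (9), it makes an angle $O(\sqrt\varepsilon/r)$ with the longest axis of $C_i$. With (10), this gives
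$$\|\nabla\rho\times\nu\|\lesssim\frac{\varepsilon^{3/2}}{|C_i|}+\frac{\sqrt\varepsilon}r.$$
Almost everywhere else in $\Omega'$, $\nabla\rho=0$. Summing over the cells,
$$\int_{\Omega'}\|\nabla\rho\times\nu\|\lesssim\theta,\qquad\theta:=L\varepsilon^{3/2}.\tag{11}$$

If $\theta$ exceeds a small constant, then $L\gtrsim\varepsilon^{-3/2}$ and we are done. Otherwise, Markov's inequality and $\nu_2\ge1$ give a set $B\subseteq\Omega''=[\frac14,\frac34]^3$ with $|B|\ge\frac1{16}$ on which $d>2r$ and $|\partial_2d|\gtrsim1$.

*Step 3: A commutator.* The vector fields
$$X=(1,-\nu_1/\nu_2,0),\qquad Y=(0,-\nu_3/\nu_2,1)$$
are orthogonal to $\nu$. So (11) gives $\int_{\Omega'}(|X\rho|+|Y\rho|)\lesssim\theta$.

Let $t=c'r$ with $c'$ a small constant. Follow $X,Y,-X,-Y$, or alternatively $Y,X,-Y,-X$, for time $\sqrt t$ each. The coordinates $(x_1,x_3)$ traverse a square of area $t$, in opposite orientations for the two paths. Along either path,
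$$\mathrm d\big(\tfrac12(1+x_2)^2\big)=-\nu_1\,\mathrm dx_1-\nu_3\,\mathrm dx_3.$$
Since $\partial_1\nu_3-\partial_3\nu_1=-\frac12$, Green's theorem shows that $(1+x_2)^2$ changes by $\pm t$. The two endpoints are thus $\Psi_\pm(x)=x+(0,h_\pm,0)$ with $\pm h_\pm\asymp t$.

Paths starting in $\Omega''$ stay in $\Omega'$, and the flows have Jacobians bounded above and below. Integrating the derivative of the Lipschitz function $\rho$ along them gives
$$\int_{\Omega''}|\rho\circ\Psi_\pm-\rho|\lesssim\sqrt t\,\theta.\tag{12}$$

For $x\in B$, choose $h\in\{h_+,h_-\}$ with $h\,\partial_2d(x)<0$. Comparing with the prototype nearest to $x$ gives
$$d\big(x+(0,h,0)\big)\le d(x)+h\,\partial_2d(x)+\frac{h^2}{2d(x)}.$$
For small $c'$, the distance therefore drops by $\gtrsim t$, and $\rho=d$ at both points. Thus the two integrals in (12) sum to $\gtrsim t$, which implies $r\lesssim\theta^2$. This says $1/(L\varepsilon)\lesssim L^2\varepsilon^3$, so $L\gtrsim\varepsilon^{-4/3}$. ∎
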